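# Counting Nodes: A Short Regret Analysis of Optimum-statistical Collaboration and VHCT

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give short proofs of the regret bounds of Li, Wang, Cheng and Song for optimum-statistical collaboration and for its variance-adaptive instance VHCT. Their general bound follows from the fact that one node is pulled per round. For VHCT, we count the nodes that the algorithm pulls and then treat them as the arms of an ordinary bandit. This gives one inequality for every local smoothness function. It recovers their bound under exponential smoothness and improves their rate under $2/h$-smoothness.

## 1 Introduction

Hierarchical bandit algorithms optimize a noisy black-box function by refining a partition of its domain. Li et al. (2023), hereafter LWCS, study algorithms that refine a cell once its statistical error has fallen below its resolution. They prove a general regret bound (Theorem 3.1) and two explicit rates for VHCT (Theorems 4.1 and 4.2). For each rate, they solve for a sampling threshold, sum the regret level by level down to a cutoff depth, and control the deeper levels through the last visit times of parents and children. This suggests a question: **does the regret analysis need to know anything about the tree besides its size?**

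It does not. Keeping the theorem numbers of LWCS, we obtain the following.

- Theorem 3.1 follows from a round-by-round comparison, with no argument about the shape of the tree.
- Theorems 4.1 and 4.2 follow from one bound (Theorem 4.3). After concentration and optimism, its proof has two steps: at most $M$ nodes matter, and $M$ nodes cost about $\sqrt{V_{\max}\,nM\log n}$. Thresholds, regret sums over levels and parent–child visit times are not needed.
- The exponent of $n$ in Theorem 4.2 drops from $\frac{2d+2}{2d+3}$ to $\frac{d+2}{d+3}$.

Two hypotheses used in the proofs of LWCS do not appear in their theorem statements. Their Appendix B.1 assumes a positive lower bound on the variances. Their proof of Theorem 4.2 counts $(6/h)$-optimal cells, while the statement prints $2/h$. We adopt both hypotheses, and Appendix E shows that the statements are false without them.

**Related Works.** The closest proofs are those for HCT by Azar et al. (2014) and Shang et al. (2019), whose level-by-level scheme LWCS adapt. We know of no shorter analysis of these algorithms. From that scheme we keep two observations: the parent of a pulled node is near-optimal, and deep parents are expensive. We use them only to count nodes. The $B$-values and their optimism go back to Coquelin and Munos (2007) and Bubeck et al. (2011), and partition-based smoothness to Grill et al. (2015). Bounding a gap by the confidence radius at the last pull is standard for UCB and the zooming algorithm (Kleinberg et al., 2008; Slivkins, 2019). The radius of VHCT comes from the empirical Bernstein inequality of Audibert et al. (2009). That inequality assumes i.i.d. samples, so we prove the version we need by the known betting method (see Waudby-Smith and Ramdas, 2024), using an elementary inequality from Cesa-Bianchi et al. (2007).

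## 2 Preliminaries

**Problem Formulation.** The objective $f:\mathcal X\to[0,1]$ attains its maximum $f^*$ at $x^*$. In round $t$, the learner picks $x_t$ and observes $r_t=f(x_t)+\epsilon_t\in[0,1]$. The noise satisfies $|\epsilon_t|\le b/2$ and has mean zero given the past and $x_t$. This includes the noise model of LWCS. The cumulative regret is $R_n=nf^*-\sum_{t\le n}r_t$.

**Hierarchical partitioning.** The cells form a binary tree with root $\mathcal X$, and each cell is partitioned by its two children. A node $v$ has a depth $h(v)$, a fixed evaluation point $x_v\in v$, and a gap $\Delta_v=f^*-f(x_v)\in[0,1]$. If $v_t$ is the node pulled in round $t$, then $R_n=\sum_t\Delta_{v_t}-\sum_t\epsilon_t$.

**Near-optimality dimension.** Let $\mathcal N_h(\eta)$ count the depth-$h$ cells on which $\sup f\ge f^*-\eta$. For $\xi(h)\in(0,1]$, let $d(\alpha,C,\xi)$ be the infimum of all $d'>0$ such that $\mathcal N_h(\alpha\xi(h))\le C\xi(h)^{-d'}$ for every $h\ge1$. The cell containing $x^*$ is always counted, so every $\bar d>d(\alpha,C,\xi)$ satisfies

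$$1\le \mathcal N_h(\alpha\xi(h))\le C\xi(h)^{-\bar d}\qquad(h\ge1).\tag{1}$$

**Additional Notations.** We write $T_v(t)$ for the number of pulls of $v$ before round $t$, and $\widehat\mu_v(t)$ for their mean reward. The argument $t$ is dropped when it is clear. The set $I_h(t)$ consists of the depth-$h$ nodes pulled in rounds $1,\dots,t$, and $H(n)$ is the largest depth explored.

## 3 Optimum-statistical Collaboration

The framework takes a resolution descriptor $\mathtt{OE}_h$, an uncertainty quantifier $\mathtt{SE}_v(t)\ge0$ and a selection policy. In each round, the policy searches the tree from the root. It *passes* the root and any selected node with $\mathtt{SE}_v(t)\le\mathtt{OE}_{h(v)}$. It pulls the first selected node with $\mathtt{SE}_v(t)>\mathtt{OE}_{h(v)}$.

**Theorem 3.1 (General Regret Bound).** *Let $a>0$ and $0<\delta<1$. Suppose that $\Delta_{v_t}\le a\max\{\mathtt{SE}_{v_t}(t),\mathtt{OE}_{h(v_t)}\}$ on an event $\mathcal E_t$, for each $t$. With probability at least $1-\delta/(4n^2)$,*

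$$R_n\le\sum_{t=1}^n\mathbb I(\mathcal E_t^c)+\sqrt{2n\log(4n^2/\delta)}+\sum_{t=1}^n\min\{1,a\,\mathtt{SE}_{v_t}(t)\}.\tag{2}$$

*For every integer $\overline H\in[1,H(n))$ and every $\bar d>d(a,C,\mathtt{OE}_{h-1})$, the last sum is at most*

$$2aC\sum_{h=1}^{\overline H}\mathtt{OE}_{h-1}^{-\bar d}\sum_{t=1}^n\max_{v\in I_h(t)}\mathtt{SE}_v(t)+a\sum_{h=\overline H+1}^{H(n)}\sum_{t=1}^n\sum_{v\in I_h(t)}\mathtt{SE}_v(t).\tag{3}$$

An empty maximum is zero. Substituting (3) into (2) gives the bound of LWCS. As in their proof, the pulled node enters the sums with the value of $\mathtt{SE}$ that stopped the search. If that value is $+\infty$ at a first pull, then (3) is infinite, whereas (2) charges the pull only $1$. The proof is in Appendix A.

Expression (3) charges every visited node in every round, so the explicit rates need a separate argument. They are the substantial part of the analysis.

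## 4 Implementation of Optimum-statistical Collaboration

### 4.1 The Resolution Descriptor

We take $\mathtt{OE}_h=\phi(h)>0$ and assume general local smoothness:

$$f(x)\ge f^*-\phi(h)\quad\text{for all }h\ge1\text{ and all }x\text{ in the depth-}h\text{ cell containing }x^*.\tag{GLS}$$

The geometry of $f$ enters the bound through the number of near-optimal cells with resolution coarser than $\eta$,

$$K(\eta)=\sum_{h\ge1:\ \phi(h)>\eta}\mathcal N_h(3\phi(h)).$$

### 4.2 The Uncertainty Quantifier

Fix $\delta\in(0,1]$. Put $t^+=2^{\lfloor\log_2t\rfloor+1}$ and $\ell_t=9\log(3t^+/\delta)$, which is the tuning in Lemma B.1 of LWCS. The quantifier is $+\infty$ at unpulled nodes, and otherwise

$$\mathtt{SE}_v(t)=\sqrt{\frac{2\widehat{\mathbb V}_v(t)\,\ell_t}{T_v(t)}}+\frac{3b\,\ell_t}{T_v(t)}.\tag{4}$$

The standing assumptions of LWCS on the variance estimates (their Section 4.4 and Appendix B.1) are

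$$0<V_{\min}\le\widehat{\mathbb V}_v(t)\le V_{\max}.\tag{V}$$

A single sample has empirical variance zero, so we take $\widehat{\mathbb V}_v$ to be the empirical variance clipped from below at $V_{\min}\in(0,1]$. Appendix C.2 shows that all results also hold without clipping when the noise variance is bounded away from zero. This covers every nonzero i.i.d. noise. Since rewards lie in $[0,1]$, we may assume $V_{\max}\le1$.

### 4.3 Algorithm Example: VHCT

The tree starts with the root and its children. Each non-root node carries the values

$$U_v=\widehat\mu_v+\phi(h(v))+\mathtt{SE}_v,\qquad B_v=\begin{cases}U_v&\text{if }v\text{ is a leaf},\\ \min\{U_v,\ \max_{w\text{ child of }v}B_w\}&\text{otherwise},\end{cases}$$

with $U_v=+\infty$ before the first pull. A round has two steps.

1. Starting at the root, move repeatedly to a child with the largest $B$-value. Stop at the first non-root node with $\mathtt{SE}_v>\phi(h(v))$.
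2. Pull that node. If it is a leaf and now has $\mathtt{SE}_v\le\phi(h(v))$, add its children to the tree.

Because $\ell_t$ is nondecreasing, every leaf meets the stopping condition. This is Algorithm 3 of LWCS: their threshold test means exactly $\mathtt{SE}_v\le\phi(h(v))$, and their refresh step recomputes $U$ and $B$ when $\ell_t$ changes.

### 4.4 Regret Bound Examples

In the next two theorems, (V) holds and $1/n\le\delta\le1$. LWCS take $\delta=1/n$, while the choice $\delta=1$ needs no knowledge of $n$. The constants do not depend on $n$, $\delta$ or $V_{\max}$. Like those of LWCS, they depend on $V_{\min}$.

**Theorem 4.1.** *If (GLS) holds with $\phi(h)=\nu_1\rho^h$, where $\nu_1>0$ and $0<\rho<1$, then for every $d_1>d(3\nu_1,C,\rho^h)$, VHCT satisfies*

$$\mathbb E[R_n]\le2\sqrt{2n\log(4n^3)}+C_1V_{\max}^{\frac1{d_1+2}}n^{\frac{d_1+1}{d_1+2}}(\log n)^{\frac1{d_1+2}}+C_2\,n^{\frac{2d_1+1}{2d_1+4}}\log n.$$

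**Theorem 4.2.** *If (GLS) holds with $\phi(h)=2/h$, then for every $d_2>d(6,C,1/h)$, VHCT satisfies*

$$\mathbb E[R_n]\le2\sqrt{2n\log(4n^3)}+\bar C_1V_{\max}^{\frac1{2d_2+3}}n^{\frac{2d_2+2}{2d_2+3}}(\log n)^{\frac1{2d_2+3}}+\bar C_2\,n^{\frac{2d_2+1}{2d_2+3}}\log n.$$

*In fact, $\mathbb E[R_n]=O\big(n^{\frac{d_2+2}{d_2+3}}(\log n)^{\frac1{d_2+3}}\big)$.*

Both are special cases of the following bound, which allows any $\phi$.

**Theorem 4.3 (Unified Regret Bound).** *Assume (GLS) and (V). For any $\eta>0$, put*

$$L=9\log(6n/\delta),\qquad M=2\Big(1+K(\eta)+\frac{n\eta^2}{V_{\min}L}\Big).$$

*Then VHCT satisfies*

$$\mathbb E[R_n]\le\sqrt n+1+3\sqrt{2V_{\max}LnM}+(1+9bL)M.\tag{5}$$

*Suppose further that $n\ge2$, $\delta\ge1/n$, and $K(\eta)\le A\eta^{-D}$ for all $\eta>0$, where $A,D>0$. With $q=(\log n)/n$,*

$$\mathbb E[R_n]\le\sqrt n+1+\kappa_1V_{\max}^{1/2}\,n\,q^{\frac1{D+2}}+\kappa_2\,n\,q^{\frac2{D+2}},\tag{6}$$

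*where $\kappa_1=41\sqrt{A+2}\;V_{\min}^{-D/(2D+4)}$ and $\kappa_2=(4+810b)(A+2)V_{\min}^{-D/(D+2)}$.*

Theorem 4.3 is proved in Appendices B and C, and the two special cases are deduced in Appendix D.

## 5 Conclusions

VHCT can be analyzed as a UCB algorithm whose number of arms is limited by its own sampling rule. This also settles two questions from the conclusion of LWCS. A single regret bound covers all smoothness functions, and the exponent $\frac{2d+2}{2d+3}$ is not minimax-optimal when the dimension $d$ is positive. We do not prove that the improved exponent is optimal, and the algorithm still needs to know $\phi$.

## References

- J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.
- M. G. Azar, A. Lazaric, E. Brunskill. Online stochastic optimization under correlated bandit feedback. *ICML*, 2014.
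- S. Bubeck, R. Munos, G. Stoltz, C. Szepesvári. X-armed bandits. *JMLR*, 2011.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- P.-A. Coquelin, R. Munos. Bandit algorithms for tree search. *UAI*, 2007.
- J.-B. Grill, M. Valko, R. Munos. Black-box optimization of noisy functions with unknown smoothness. *NeurIPS*, 2015.
- R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.
- W. Li, C.-H. Wang, G. Cheng, Q. Song. Optimum-statistical collaboration towards general and efficient black-box optimization. *TMLR*, 2023. arXiv:2106.09215.
- X. Shang, E. Kaufmann, M. Valko. General parallel optimization without a metric. *ALT*, 2019.
- A. Slivkins. Introduction to multi-armed bandits. *Foundations and Trends in Machine Learning*, 2019.
- I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 2024.

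## Appendix A. Proof of the General Regret Bound in Theorem 3.1

The pulled node has $\mathtt{SE}>\mathtt{OE}$, so $\Delta_{v_t}\le\mathbb I(\mathcal E_t^c)+\min\{1,a\,\mathtt{SE}_{v_t}(t)\}$. The $\epsilon_t$ are martingale differences bounded by $1$, so Azuma's inequality gives $\mathbb P(-\sum_t\epsilon_t>y)\le e^{-y^2/(2n)}$ for $y>0$. Together these prove (2).

In round $t$, the node $v_t$ belongs to $I_h(t)$ for $h=h(v_t)$. Also $C\,\mathtt{OE}_{h-1}^{-\bar d}\ge1$ by (1). Hence the term of (3) indexed by this pair $(h,t)$ is already at least $a\,\mathtt{SE}_{v_t}(t)$. All other terms are nonnegative. ∎

## Appendix B. Notations and Useful Lemmas

Let $\mathcal A_t$ be the event that $|\widehat\mu_v(t)-f(x_v)|\le\mathtt{SE}_v(t)$ for every node pulled before round $t$. Both lemmas hold with or without clipping.

**Lemma B.1 (Concentration).** $\sum_{t\ge1}\mathbb P(\mathcal A_t^c)\le1/2$.

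**Proof.** Fix $t$ and write $\ell=\ell_t$. Number the nodes in order of first pull. For $j\le t$ and $\lambda=\pm2^{-k}/b$ with $1\le k\le\log_2t$, put

$$Z_{j,\lambda}=\prod_{s<t}\big(1+\lambda\epsilon_s\,\mathbb I(v_s\text{ is node }j)\big).$$

Each indicator is determined before $\epsilon_s$ is drawn, so $Z_{j,\lambda}$ is nonnegative with mean $1$.

Suppose node $j$ violates $\mathcal A_t$. Let $S$ and $Q$ be the sum and the sum of squares of its $T$ noise values. Then

$$\sqrt{2T\widehat{\mathbb V}\ell}+3b\ell<|S|\le bT/2.$$

Thus $T\widehat{\mathbb V}<S^2/(2\ell)$ and $T>6\ell$, and therefore $Q\le T\widehat{\mathbb V}+S^2/T\le 2S^2/(3\ell)$.

Since $3<|S|/(b\ell)\le t/2$, one of the listed $\lambda$ makes $\theta=\lambda S/\ell$ lie in $[\frac12,1]$. Using $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$,

$$\log Z_{j,\lambda}\ge\lambda S-\lambda^2Q\ge\ell\big(\theta-\tfrac23\theta^2\big)\ge\ell/3.$$

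Now $e^{-\ell/3}\le(3t)^{-3}$. Markov's inequality and a union bound over $(j,\lambda)$ give $\mathbb P(\mathcal A_t^c)\le2t(\log_2t)(3t)^{-3}\le\frac4{27}t^{-3/2}$. These bounds sum to less than $1/2$. ∎

**Lemma B.2 (Optimism).** *On $\mathcal A_t$, every non-root node $v$ on the search path of round $t$ satisfies $\Delta_v\le3\max\{\phi(h(v)),\mathtt{SE}_v\}$.*

**Proof.** By (GLS), each non-root node containing $x^*$ has $U\ge f^*$. By induction upward from the leaf, each also has $B\ge f^*$. So the search first moves to a node with $B\ge f^*$. The $B$-values never decrease along the path, because $B_v$ is at most the larger $B$-value of its children. Hence $f^*\le B_v\le U_v\le f(x_v)+\phi(h(v))+2\,\mathtt{SE}_v$. ∎

## Appendix C. Proof of Theorem 4.3

### C.1 Main Proof

Call a round $t\le n$ *good* if $t\ge\sqrt n$ and $\mathcal A_t$ holds. By Lemma B.1, the other rounds contribute at most $\sqrt n+1$ to $\mathbb E[R_n]=\mathbb E\sum_t\Delta_{v_t}$. In a good round $L/2\le\ell_t\le L$, so (4) and (V) give, for every previously pulled node,

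$$\sqrt{\frac{V_{\min}L}{T_v}}\ \le\ \mathtt{SE}_v\ \le\ \sqrt{\frac{2V_{\max}L}{T_v}}+\frac{3bL}{T_v}.\tag{7}$$

Let $n_v$ be the number of good rounds in which $v$ is pulled, and let $\mathcal W=\{v:n_v\ge1\}$.

**Step 1: $|\mathcal W|\le M$.** Let $u$ be a non-root parent of a node of $\mathcal W$. It was passed in some good round, and in that round $\mathtt{SE}_u\le\phi(h(u))$. Lemma B.2 gives $\Delta_u\le3\phi(h(u))$, so at most $K(\eta)$ such parents have $\phi(h(u))>\eta$. Each remaining one has $\mathtt{SE}_u\le\eta$, so by (7) it was pulled at least $V_{\min}L/\eta^2$ times. There are at most $n\eta^2/(V_{\min}L)$ of those. Adding the root and counting two children per parent gives $|\mathcal W|\le M$.

**Step 2: the cost of $M$ nodes.** Consider the last good round in which $v\in\mathcal W$ is pulled. In that round $T_v\ge n_v-1$ and $\mathtt{SE}_v>\phi(h(v))$, so $\Delta_v\le3\,\mathtt{SE}_v$ by Lemma B.2. By (7),

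$$(n_v-1)\Delta_v\le3\sqrt{2V_{\max}Ln_v}+9bL,$$

and this is trivial when $n_v=1$. Add $\Delta_v\le1$ and sum over $\mathcal W$. Since $\sum_vn_v\le n$, the Cauchy–Schwarz inequality gives $\sum_v\sqrt{n_v}\le\sqrt{nM}$. This proves (5).

For (6), note that $nq\le L\le45nq$ and take $\eta=(V_{\min}q)^{1/(D+2)}\le1$. Then $n\eta^2/(V_{\min}L)\le\eta^{-D}$, so $M\le2(A+2)\eta^{-D}$. Substitute this and $1+9bL\le(2+405b)nq$ into (5). ∎

### C.2 Extension to Unclipped Variances

Suppose that $\widehat{\mathbb V}_v\le V_{\max}$ is the plain empirical variance, and that each $\epsilon_t$ has conditional variance at least $\sigma^2=2V_{\min}$. Only the lower bound in (7) needs a new argument.

We use the notation of Lemma B.1. Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional mean of $e^{-4\epsilon_s^2/b^2}$ is at most $e^{-2\sigma^2/b^2}$. So for each $j$, the variable $\exp((2\sigma^2T-4Q)/b^2)$ has mean at most $1$. Outside an event of probability at most $te^{-\ell/3}\le1/(27t^2)$, every pulled node therefore satisfies

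$$\sigma^2\le 2Q/T+b^2\ell/(6T)=2\widehat{\mathbb V}+2(S/T)^2+b^2\ell/(6T).$$

Write $\mathtt{SE}=\alpha+3\beta$, with $\alpha^2=2\widehat{\mathbb V}\ell/T$ and $\beta=b\ell/T$. On $\mathcal A_t$ we have $2(S/T)^2\le b\,\mathtt{SE}$, so

$$\sigma^2\ell/T\le\alpha^2+\beta(\alpha+3\beta)+\beta^2/6\le\mathtt{SE}^2.$$

This gives the lower bound in (7). Exclude the new exceptional events from the good rounds. The failure probabilities still sum to at most $1$, so C.1 applies unchanged. ∎

## Appendix D. Proofs of Theorems 4.1 and 4.2

The case $n=1$ is trivial. For $n\ge2$ we have $\sqrt n+1\le2\sqrt{2n\log(4n^3)}$, and $(\log n)^p\le2\log n$ for $0\le p\le1$. Since $V_{\max},q\le1$, bound (6) stays true when their exponents are lowered.

**Theorem 4.1.** By (1),

$$K(\eta)\le\sum_{h\ge1:\ \rho^{-h}<\nu_1/\eta}C\rho^{-d_1h}\le\frac{C(\nu_1/\eta)^{d_1}}{1-\rho^{d_1}}.$$

Apply (6) with $D=d_1$. Lower the exponent of $V_{\max}$ to $\frac1{d_1+2}$ and the last exponent of $q$ to $\frac3{2d_1+4}$. ∎

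**Theorem 4.2.** By (1), $K(\eta)\le\sum_{1\le h<2/\eta}Ch^{d_2}\le C(2/\eta)^{d_2+1}$. Applying (6) with $D=d_2+1$ gives the improved rate. Lowering its three exponents to $\frac1{2d_2+3}$, $\frac1{2d_2+3}$ and $\frac2{2d_2+3}$ gives the displayed bound. ∎

## Appendix E. Why the Two Hypotheses Are Needed

This appendix is not used in the proofs above. Both examples take $\mathcal X=[0,1)$ with half-open dyadic cells, midpoint evaluation, $b=1$ and deterministic tie-breaking. We use two facts.

**(F1)** If the search passes a non-root node $u$, then every path from depth $1$ to a leaf contains a node with $U\le U_u$. Otherwise the top of that path would have $B>U_u\ge B_u$. This is impossible, since the search starts with the larger depth-1 value of $B$ and never decreases it.

**(F2)** A node whose samples are all noiseless has $\mathtt{SE}>\phi/2$. Indeed, it is pulled only when $\mathtt{SE}>\phi$, its first pull leaves $\mathtt{SE}\ge3\ell_t>\phi$, and a later pull at most halves $\mathtt{SE}$.

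### E.1 The Coefficient in Theorem 4.2

Let $f(0)=1$ and $f(x)=\max\{0,1+2/\log_2x\}$ for $x>0$, with no noise. Then (GLS) holds with $\phi(h)=2/h$, and $\mathcal N_h(2/h)\le4$. So $d(2,4,1/h)=0$, and the printed statement would give regret $O(n^{0.7})$.

Put $m=\lceil\log_2n\rceil$. A node of depth $1\le h\le5m$ that meets $[0,2^{-4m})$ has gap at most $2/\min\{h,4m\}\le5/(2h)$. By (F2), it has $U>1+1/(10m)$. A passed node of depth $50m$ would have $U\le1+4/(50m)$. By (F1), none of the former nodes could then be a leaf. All $2^m\ge n$ of them at depth $5m$ would already have been pulled, which is impossible.

Hence all pulls have depth at most $50m$, and $R_n\ge2n/(50m+1)=\Omega(n/\log n)$. This holds with or without clipping.

### E.2 The Lower Bound on the Variance

Let $\phi(h)=2^{-h}$, without clipping. Every $f$ has $d(3,1,2^{-h})\le1$. So Theorem 4.1 with no variance lower bound would give regret $O(n^{0.7})$, uniformly over the noise and over objectives satisfying (GLS). We construct instances with independent noise and regret $\Omega(n^{3/4})$.

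Take $n=2^k-1$, $\delta=1/n$ and $\ell=\ell_n$. Then $\ell_t=\ell$ on $(n/2,n]$, $\ell_t=\ell-9\log2$ on $(n/4,n/2]$, and $\ell_t\ge\ell/2$ always. Along even $k$, $\log\ell$ tends to infinity in steps tending to zero. So there are arbitrarily large $k$ for which $0.4n\le4^H\ell\le0.45n$ for some integer $H$. Fix such a large $k$ and a small absolute constant $\sigma\in(0,1/4]$.

Let $f(x)=3/4-x$ on the left half. Call a right-half node *shallow* if its depth is $h\le H$, and give its midpoint the gap $2^{-h}$. Give all other right-half points the gap $\gamma=\sigma2^{-H/2}/3$. Condition (GLS) holds. Let $t_0$, possibly infinite, be the first round in which the noiseless run passes a shallow node of depth $H$. The noise is zero before the deterministic time $t_0$, and consists of independent fair signs $\pm\sigma$ from then on.

**Shallow nodes receive at most $0.9n+o(n)$ pulls.** Before $t_0$, a shallow node of depth $h$ has $U-f^*=\mathtt{SE}=3\ell_t/T$, and is pulled only while $T<3\ell_t2^h$.

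Suppose $t_0\le n$. By (F1) and (F2), in round $t_0$ all $2^{H-1}$ shallow nodes of depth $H$ have $T\ge3\ell_{t_0}2^H$. Thus $t_0>0.6n\,\ell_{t_0}/\ell$, which gives first $t_0>n/4$ and then $t_0>n/2$. Reaching $T\ge3\ell2^H$ requires a pull after round $n/2$, and that pull passes all ancestors of the node. So every shallow node has $\mathtt{SE}\le\phi$ in rounds $t_0,\dots,n$.

In all cases, shallow nodes are therefore pulled only before $t_0$, and at most $\sum_{h=1}^H2^{h-1}(3\ell2^h+1)\le0.9n+o(n)$ times.

**No node of depth $H+3$ is passed.** By Lemma B.1 and Hoeffding's inequality, the following event has probability at least $\frac12-2n2^He^{-\ell/4}\ge\frac13$: every $\mathcal A_t$ holds, and every right-half node of depth $H+1$ always has estimation error $|z|\le\sigma\sqrt{\ell/(2T)}$. We work on this event.

Such a node has $\widehat{\mathbb V}=\sigma^2-z^2\ge(\sigma-|z|)^2$, so $\mathtt{SE}\ge\sigma\sqrt{2\ell/T}$ by (4). One of these $2^H$ nodes, say $w$, receives at most $n2^{-H}\le2.5\cdot2^H\ell$ pulls. From its first pull on, it satisfies

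$$\mathtt{SE}_w-|z|\ge\sigma\sqrt{\ell/(2T)}>\gamma>2^{-H-1}.$$

So $w$ is never expanded and always has $U>f^*+2^{-H-1}$. By (F2), its non-root ancestors satisfy the same bound on $U$. A passed node of depth $H+3$ would have $U\le f^*+3\cdot2^{-H-3}$, contradicting (F1).

**The left half receives at most $n/20$ pulls.** Its pulled nodes have distinct midpoints $x=j2^{-H-4}$, with $1\le j<2^{H+3}$ and gap $x$. By Lemma B.2 and $\widehat{\mathbb V}\le\sigma^2$, each is pulled $O(\sigma^2\ell/x^2+\ell/x)$ times. The total is $O(\sigma^24^H\ell+H2^H\ell)\le n/20$ for small $\sigma$ and large $k$.

Thus, with probability at least $1/3$, at least $n/25$ pulls have gap $\gamma\ge\sigma n^{-1/4}/3$. Hence $\mathbb E[R_n]=\Omega(n^{3/4})$. ∎
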